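\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf Exact VC Constants and an Efficient Penalty for\\ High-Dimensional Linear Classifiers with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact constant in the Vapnik-Chervonenkis bound for linear classifiers without intercept, when the inputs are centered Gaussian or elliptical, $d\to\infty$ and $n/d\to\infty$. For any law of the labels, the largest gap between true and training error is asymptotic to $\kappa\sqrt{d/n}$, where $\kappa\approx1.0907$ has a closed form. We also evaluate the localized gap and obtain a ratio-consistent estimator of the VC dimension. For Gaussian inputs and labels of logit or probit type, we deduce the exact first order risk of empirical risk minimization. We then show that a data-driven penalty proportional to $d^{2/3}$ is asymptotically efficient on nested lists of such models.
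\end{abstract}

\section{Complexity and the Size of a Penalty}

To choose among models one must know how much each of them gains by fitting noise. For smooth likelihoods this gain is known to first order, and AIC is built on it. For the zero-one loss, the number of parameters is usually replaced by the Vapnik-Chervonenkis (VC) dimension $d$, and the first order formula is replaced by an inequality. The inequality of \citet{VC71} bounds the gap between true and training error by a multiple of $\sqrt{(d/n)\ln(en/d)}$. Chaining removes the logarithm \citep{Dudley78} but does not identify the constant.

\citet{VLL94} proposed to measure $d$ experimentally. They simulated the largest difference between the error rates on two half samples and fitted a curve suggested by the VC inequality, with constants calibrated on linear classifiers. \citet{MSS11} proved that the resulting estimator concentrates, assuming that the curve is the mean of the statistic. \citet{MC18} carried the idea over to regression and used it for model selection. They fitted the curve $c\sqrt{(d/n)\ln(2ne/d)}$, and their consistency theorem likewise assumes that the observations are centered on it. In each case an upper bound has to stand in for an equality, because the true curve was unknown even for linear classifiers.

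The same quantity is studied in statistical physics, starting with \citet{GD88}. \citet{AAKZ20} related the Rademacher complexity of linear classifiers with Gaussian inputs to the ground state of the spherical perceptron and computed replica approximations to it. Whether the constant multiplying $\sqrt{d/n}$ can be computed exactly is posed as an open question by \citet[Sec.~7.4]{Aubin21}. A variational formula for the free energy of this model, for fixed $n/d$ and bounded continuous potentials, was recently given in \citet{OpenAI26}.

The fitted classifier is the maximum score estimator of \citet{Manski75}. \citet{KP90} found its cube root limit law for fixed $d$, and \citet{MBR21} obtained rates for growing $d$. Penalties based on local Rademacher complexities give oracle inequalities up to constant factors \citep{Kolt06}. We know of no earlier determination of the leading constant of the risk, or of the ideal penalty, in growing dimension.

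Here we find these constants. We consider linear classifiers without intercept, whose VC dimension is the number $d$ of covariates, and we let $d\to\infty$ and $n/d\to\infty$ at arbitrary rates. For centered elliptical inputs and any law of the labels, the largest gap between true and training error is asymptotic to $\kappa\sqrt{d/n}$, where
\begin{equation}\label{kappa}
\kappa=\frac1{\sqrt{2\pi}}+\frac{\sqrt\pi}{4}+\frac{\ln(1+\sqrt2)}{2\sqrt\pi}\approx1.0907 .
\end{equation}
So the Rademacher constant asked for above is $2\kappa\approx2.1814$. Our main result, Theorem \ref{main}, also evaluates the gap over the classifiers within a given angle of a fixed one, down to angles of nearly $d/n$. This local form is the one model selection needs. For Gaussian inputs and labels from a single index model with positive slope at the decision boundary, it gives the risk of the fitted classifier and the ideal penalty, both with their constants.

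The argument has two parts. First we replace the empirical process by a Gaussian one, using the Lindeberg method with a smooth maximum as in \citet{Chat05} and \citet{CCK14}. Then we recognize the Gaussian process as a spherical spin glass and solve the variational problem of \citet{CS17} and \citet{JT17} for its maximum. A reduction of this kind was used by \citet{DMS17} for cuts of random graphs. The problem has a closed form solution here because the arcsine function has a concavity property on exactly the range where it is needed.

In Sec.~\ref{deviation} we state and prove the deviation formula, and in Subsec.~\ref{estimator} we use it to estimate the VC dimension. In Sec.~\ref{efficiency} we derive the risk of the fitted classifier, give a selection algorithm and prove that it is efficient. Sec.~\ref{concl} discusses the scope of the results.

\section{Deriving the exact deviation of linear classifiers}\label{deviation}

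Let $Z=(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$. Assume that the law of $X$ is rotation invariant and that $P(X=0)=0$. The law of $Y$ given $X$ is arbitrary. For a unit vector $w$ and independent copies $Z_1,\ldots,Z_n$ of $Z$, write
$$
Q(z,w)=\mathbb I[y\ne\sign\langle w,x\rangle],\qquad R(w)=EQ(Z,w),\qquad R_n(w)=\frac1n\sum_{i=1}^nQ(Z_i,w),
$$
with $\sign0=1$. Two classifiers disagree with probability proportional to their angle, so
\begin{equation}\label{metric}
E\big(Q(Z,w)-Q(Z,w')\big)^2=\angle(w,w')/\pi .
\end{equation}
Fix a unit vector $v$. Put $g_w=Q(\cdot,v)-Q(\cdot,w)$ and $\mu_w=Eg_w(Z)$. Given nonrandom signs $s_1,\ldots,s_n$ and $0<\theta\le\pi$, define
$$
D(\theta)=\sup_{\angle(w,v)\le\theta}\ \frac1n\sum_{i=1}^ns_i\big(g_w(Z_i)-\mu_w\big).
$$
When all $s_i=1$, this is the supremum of $(R-R_n)(w)-(R-R_n)(v)$ over the cap of radius $\theta$ around $v$. Other signs are needed only in Subsec.~\ref{estimator}.

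For $0<\theta\le\pi/2$ define
\begin{equation}\label{K}
K(\theta)=\frac1{\sqrt{2\pi}}\left(\sqrt{\tan\alpha}+\int_0^\alpha\sqrt{\cot u}\,du\right),
\qquad
\alpha=\arccos\frac{\cos^2\theta+\sqrt{\cos^4\theta+8}}4 ,
\end{equation}
and let $K(\theta)=K(\pi/2)$ for larger $\theta$. At $\theta=\pi/2$ we have $\alpha=\pi/4$, and the substitution $y^2=\tan u$ turns the integral into
$$
\int_0^1\frac{2\,dy}{1+y^4}=\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}.
$$
So $K(\pi/2)=\kappa$. As $\theta\to0$ we have $\alpha^2\sim2\theta^2/3$ and $K(\theta)\sim3\sqrt{\alpha/(2\pi)}$, that is,
\begin{equation}\label{k0}
K(\theta)\sim k_0\sqrt\theta,\qquad k_0^2=\frac{3\sqrt6}{2\pi}.
\end{equation}
In particular $K(\theta)/\sqrt\theta$ is bounded above and below on $(0,\pi]$.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is an $M\ge1$, depending only on $\epsilon$, with the following property. If $X$ is rotation invariant with $P(X=0)=0$, and
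$$
n\ge d\ge M,\qquad M\,\frac dn\ln^4\frac{en}d\le\theta\le\pi ,
$$
then, for every law of $Y$ given $X$,
$$
\left|\frac{ED(\theta)}{K(\theta)\sqrt{d/n}}-1\right|\le\epsilon
\qquad\hbox{and}\qquad
P\left(\left|\frac{D(\theta)}{K(\theta)\sqrt{d/n}}-1\right|>\epsilon\right)\le2e^{-d/M}.
$$
\end{theorem}

\noindent{\bf Remark:} Some assumption on $X$ is necessary. If $X$ is uniform on the $d$ coordinate vectors and the labels are fair coins, the supremum splits into $d$ absolute values of random walks, and $\kappa$ is replaced by $1/\sqrt{2\pi}$.

\medskip
The proof occupies the next two subsections. The letters $C$ and $c$ denote positive absolute constants. We use without comment symmetrization, the maximal inequality for finite classes, Dudley's entropy bound, and the inequalities of Bernstein and Sudakov-Fernique; see \citet{BLM13}. Routine questions of measurability are not discussed.

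\subsection{Reduction to a Gaussian process}

Let $W$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with
$$
EW_wW_{w'}=\frac1{2\pi}\arcsin\langle w,w'\rangle .
$$
Then $E(W_w-W_{w'})^2=\angle(w,w')/\pi$, as in \eqref{metric}. Write $\Gamma_d(\theta)=E\sup_{\angle(w,v)\le\theta}W_w$.

\begin{proposition}\label{compare}
Let $n\ge d$ and $\delta=(d/n)\ln(en/d)$. If $\delta\le\theta\le\pi$, then
$$
\left|ED(\theta)-\frac{\Gamma_d(\theta)}{\sqrt n}\right|\le C\theta^{1/3}\delta^{2/3}+\frac{\theta}{\sqrt n}.
$$
\end{proposition}

\begin{proof}
We first pass to a finite set. Let $u=d/n$ and let $T$ be a maximal subset of the cap whose points are at angle more than $u$ from one another. Comparing volumes gives $\ln|T|\le d\ln(C/u)\le Cn\delta$.

Let $U$ be the largest fraction of the sample on which two classifiers at angle at most $u$ disagree. By Sauer's lemma, the sets of disagreement cut out at most $(en/d)^{2d}$ subsets of the sample. Symmetrization and the maximal inequality for finite classes give
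$$
EU\le u+4E\sqrt{\delta U}\le u+4\sqrt{\delta\,EU},
$$
so $EU\le C\delta$. Replacing the cap by $T$ changes $D(\theta)$ by at most $U+u$, and hence changes $ED(\theta)$ by at most $C\delta$. In the canonical metric of $W$, the sphere is covered by $(C/t^2)^d$ balls of radius $t\le1$. By Dudley's bound on the modulus of continuity, the same replacement changes $\Gamma_d(\theta)$ by at most $C\sqrt{du\ln(e/u)}\le C\delta\sqrt n$.

Next we replace the summands by Gaussian vectors. Let $F(x)=\ln\sum_{w\in T}e^{x_w}$, so that $0\le F(x)-\max_wx_w\le\ln|T|$. For $x,\xi\in\mathbb R^T$, let $\langle\cdot\rangle_t$ be the average over $T$ with weights proportional to $e^{x_w+t\xi_w}$. The third derivative of $t\mapsto F(x+t\xi)$ is a third central moment under this average. So for $0\le t\le1$ its absolute value is at most
$$
8\langle|\xi|^3\rangle_t\le8\langle|\xi|^3e^{|\xi|}\rangle_0\,\langle e^{|\xi|}\rangle_0\le8\langle|\xi|^3e^{2|\xi|}\rangle_0 .
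$$
The first inequality uses $1/\langle e^{t\xi}\rangle_0\le\langle e^{-t\xi}\rangle_0$. The second holds because increasing functions of $|\xi|$ are positively correlated. Now let $\xi$ and $\xi'$ be centered random vectors with the same covariance. By Taylor's formula, for every fixed $x$,
\begin{equation}\label{swap}
\big|EF(x+\xi)-EF(x+\xi')\big|\le C\max_{w\in T}E\big(|\xi_w|^3e^{2|\xi_w|}+|\xi'_w|^3e^{2|\xi'_w|}\big).
\end{equation}

Let $G$ be a centered Gaussian vector with the covariance of $(g_w(Z))_{w\in T}$, and let $0<\lambda\le1$. Take $\xi_w=\lambda s_i(g_w(Z_i)-\mu_w)$ and $\xi'=\lambda G$. We have $|\xi_w|\le2\lambda$, and by \eqref{metric} all coordinates have variance at most $\lambda^2\theta/\pi\le1$. So the right side of \eqref{swap} is at most $C\lambda^3\theta$. Replace the $n$ summands one at a time and divide by $n\lambda$. This gives
$$
\left|E\max_{w\in T}\frac1n\sum_{i=1}^ns_i\big(g_w(Z_i)-\mu_w\big)-\frac1{\sqrt n}E\max_{w\in T}G_w\right|\le C\lambda^2\theta+\frac{C\delta}\lambda .
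$$
With $\lambda=(\delta/\theta)^{1/3}$ the bound is $C\theta^{1/3}\delta^{2/3}$, which also absorbs the earlier errors $C\delta$.

Finally, let $G_0$ be an independent standard normal variable. By \eqref{metric}, the vector $(G_w+\mu_wG_0)_{w\in T}$ has the law of $(W_w-W_v)_{w\in T}$. Since $|\mu_w|\le\theta/\pi$, the expected maxima of $G$ and $W$ over $T$ differ by at most $\theta$.
\end{proof}

\subsection{Evaluation of the Gaussian maximum}

Let $\zeta(t)=\sum_{j\ge1}a_jt^j$ have nonnegative summable coefficients. Let $H$ be a centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(\langle z,z'\rangle)$, and put $E_N(\zeta)=N^{-1/2}E\sup H$.

We use the following theorem of \citet{CS17} and \citet{JT17}, which is the zero temperature form of the formula of \citet{CrS92}. If $\zeta$ is a polynomial of degree at least two, then
\begin{equation}\label{CS}
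\lim_{N\to\infty}E_N(\zeta)=\frac12\inf_\phi\left\{\zeta'(0)\phi(0)+\int_0^1\left(\zeta''(t)\phi(t)+\frac1{\phi(t)}\right)dt\right\},
\end{equation}
where $\phi$ ranges over the positive, continuous, concave, nonincreasing functions on $[0,1]$. In those papers the linear term is a nonrandom external field of strength $\sqrt{\zeta'(0)}$. The two versions agree, because the other terms are rotation invariant in law and a standard Gaussian vector has length $\sqrt N+O(1)$ in $L^1$.

Our covariances are singular at $t=1$, so we need an extension. Let $\mathcal M$ be the set of $\zeta$ as above with $\zeta(1)-\zeta(t)\le\sqrt{1-t}$ on $[-1,1]$. The formula in part 2 below appears in \citet{CS17} for smooth $\zeta$, under concavity on the whole interval. Here concavity is assumed only to the right of $t_0$.

\begin{lemma}\label{mixture}
\begin{enumerate}
\item The functions $E_N$, $N\ge2$, are uniformly equicontinuous on $\mathcal M$ for the $\ell^1$ distance between coefficient sequences.
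\item Let $\zeta\in\mathcal M$ have $\zeta'(0)>0$. Suppose that $\zeta'(t_0)=t_0\zeta''(t_0)$ for some $t_0\in(0,1)$, and that $(\zeta'')^{-1/2}$ is concave on $[t_0,1)$. Then
\begin{equation}\label{value}
\lim_{N\to\infty}E_N(\zeta)=\sqrt{t_0\zeta'(t_0)}+\int_{t_0}^1\sqrt{\zeta''(t)}\,dt .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1-t^j\ge0$ on $[-1,1]$, decreasing the coefficients keeps a series in $\mathcal M$. By comparing two series with their coefficientwise minimum, it is enough to treat $\zeta=\zeta_1+\zeta_2$ with $\zeta_1,\zeta_2\in\mathcal M$ and $\zeta_2(1)\le\rho\le1$. Write $H=H_1+H_2$ accordingly, with independent terms. Then $0\le E_N(\zeta)-E_N(\zeta_1)\le E_N(\zeta_2)$. The process $H_2$ has variance at most $\rho$, and $E(H_2(z)-H_2(z'))^2\le\sqrt2\,|z-z'|$. Dudley's bound gives
$$
E_N(\zeta_2)\le C\int_0^{2\sqrt\rho}\sqrt{\ln(C/t^2)}\,dt ,
$$
which does not depend on $N$ and tends to zero with $\rho$. This proves part 1.

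For part 2, let $\zeta_{(k)}$ be the truncation of $\zeta$ at degree $k$, and let $P_k$ be the right side of \eqref{CS} for $\zeta_{(k)}$. By part 1 it suffices to show that $P_k$ converges to the right side of \eqref{value}. Put $\gamma=\zeta''(t_0)>0$, so that $\sqrt{t_0\zeta'(t_0)}=t_0\sqrt\gamma$.

The function $\phi_*(t)=\zeta''(\max(t,t_0))^{-1/2}$ is nonincreasing and concave, and it extends continuously to $t=1$. Insert $\phi_*+\epsilon$ in \eqref{CS}, let $\epsilon\to0$, and use $\zeta_{(k)}''\le\zeta''$. This gives
$$
P_k\le\frac12\left(\frac{\zeta'(t_0)}{\sqrt\gamma}+t_0\sqrt\gamma\right)+\int_{t_0}^1\sqrt{\zeta''}
=t_0\sqrt\gamma+\int_{t_0}^1\sqrt{\zeta''}.
$$

For the lower bound, note that $\zeta'$ is convex on $[0,1)$ and that its tangent at $t_0$ is the line $\gamma t$. Hence $\zeta'(t)\ge\gamma t$. On $[0,t_0]$ we have $\zeta'\ge\zeta'(0)>0$, and $\zeta'_{(k)}\to\zeta'$ uniformly. So there are $\gamma_k\to\gamma$ with $\zeta'_{(k)}(t)\ge\gamma_kt$ on $[0,t_0]$. A positive nonincreasing $\phi$ on $[0,t_0]$ is a mixture of indicators of intervals $[0,t]$, and therefore
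$$
\zeta'_{(k)}(0)\phi(0)+\int_0^{t_0}\zeta''_{(k)}\phi\ \ge\ \gamma_k\int_0^{t_0}\phi .
$$
Now use $x\phi+1/\phi\ge2\sqrt x$ at each point of $[0,1]$. We obtain
$$
P_k\ge t_0\sqrt{\gamma_k}+\int_{t_0}^1\sqrt{\zeta''_{(k)}},
$$
and monotone convergence finishes the proof.
\end{proof}

\begin{proposition}\label{gauss}
As $d\to\infty$, $\Gamma_d(\theta)/(K(\theta)\sqrt d)\to1$ uniformly in $0<\theta\le\pi$.
\end{proposition}

\begin{proof}
For $\theta\le\pi/2$, let $S_d(\theta)$ be the expected supremum of $W$ over the boundary $\{w:\angle(w,v)=\theta\}$ of the cap. We claim that
\begin{equation}\label{shell}
S_d(\theta')\le\Gamma_d(\theta)\le S_{d+1}(\theta'),\qquad\theta'=\min(\theta,\pi/2).
\end{equation}
The left inequality is an inclusion. For $\theta\ge\pi/2$ so is the right one, since the whole sphere is an equator in one more dimension. For $\theta<\pi/2$, map the cap into the boundary of a cap in $\mathbb R^{d+1}$ by
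$$
\sqrt{1-|z|^2}\,v+z\ \longmapsto\ (\cos\theta)\,v+z+\sqrt{\sin^2\theta-|z|^2}\;e_{d+1},\qquad z\perp v,\ |z|\le\sin\theta .
$$
This map does not decrease distances, because $|\sqrt{s-x}-\sqrt{s-x'}|$ is nonincreasing in $s$. The Sudakov-Fernique inequality gives \eqref{shell}.

Points of the boundary have the form $w=(\cos\theta)v+(\sin\theta)z$, with $z$ a unit vector orthogonal to $v$. Adding a constant to a covariance does not change the expected supremum. So $S_d(\theta)=\sqrt{(d-1)\theta}\,E_{d-1}(\zeta_\theta)$, where
$$
\zeta_\theta(t)=\frac{\arcsin(\cos^2\theta+t\sin^2\theta)-\arcsin(\cos^2\theta)}{2\pi\theta}.
$$
The coefficients of $\zeta_\theta$ are nonnegative because those of the arcsine are. With $t=\langle z,z'\rangle$,
$$
\zeta_\theta(1)-\zeta_\theta(t)=\frac{\angle(w,w')}{2\pi\theta}\le\frac{|w-w'|}{4\theta}\le\sqrt{1-t},
$$
so $\zeta_\theta\in\mathcal M$. Clearly $\zeta_\theta'(0)>0$.

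We check the remaining hypotheses of Lemma \ref{mixture} in the variable $q=\cos^2\theta+t\sin^2\theta$. The first two derivatives of the arcsine are $(1-q^2)^{-1/2}$ and $q(1-q^2)^{-3/2}$. So the equation $\zeta_\theta'(t)=t\zeta_\theta''(t)$ reads
\begin{equation}\label{q0}
1-q^2=q\,(q-\cos^2\theta).
\end{equation}
Its positive root is $q_0=\cos\alpha$, with $\alpha$ as in \eqref{K}. This root satisfies $\cos^2\theta<q_0<1$, so it corresponds to some $t_0\in(0,1)$. It also satisfies $q_0\ge1/\sqrt2$. The function $(\zeta_\theta'')^{-1/2}$ is a multiple of $h(q)=q^{-1/2}(1-q^2)^{3/4}$, and
$$
\frac{h''(q)}{h(q)}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}.
$$
Thus $h$ is concave precisely on $[1/\sqrt2,1]$, and this interval contains $[q_0,1]$.

Lemma \ref{mixture} now gives
$$
\sqrt{2\pi\theta}\,\lim_{N\to\infty}E_N(\zeta_\theta)=\left(\frac{q_0-\cos^2\theta}{\sqrt{1-q_0^2}}\right)^{1/2}+\int_{q_0}^1\frac{\sqrt q\,dq}{(1-q^2)^{3/4}} .
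$$
By \eqref{q0} the first term is $\sqrt{\tan\alpha}$. The substitution $q=\cos u$ turns the second into $\int_0^\alpha\sqrt{\cot u}\,du$. So $E_N(\zeta_\theta)\to K(\theta)/\sqrt\theta$ for each $\theta\in(0,\pi/2]$.

It remains to show that this convergence is uniform. Put $\zeta_0(t)=(1-\sqrt{1-t})/(\sqrt2\,\pi)$, which belongs to $\mathcal M$. For each $t\in[0,1]$, the value $\zeta_\theta(t)$ is then continuous in $\theta\in[0,\pi/2]$. By the continuity theorem for generating functions, each coefficient is continuous in $\theta$. So is their sum $\zeta_\theta(1)$, and Scheff\'e's lemma shows that $\theta\mapsto\zeta_\theta$ is continuous in $\ell^1$. By part 1 of Lemma \ref{mixture}, the functions $\theta\mapsto E_N(\zeta_\theta)$ are equicontinuous on $[0,\pi/2]$. They converge on a dense subset, so they converge uniformly. Together with \eqref{shell} this proves the Proposition.
\end{proof}

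\begin{proof}[Proof of Theorem \ref{main}]
The hypothesis implies $\delta\le\theta$. Since $K(\theta)\ge c\sqrt\theta$, the error in Proposition \ref{compare}, divided by $K(\theta)\sqrt{d/n}$, is at most
$$
C\left(\frac{d\ln^4(en/d)}{n\theta}\right)^{1/6}+\frac C{\sqrt d}\ \le\ CM^{-1/6}.
$$
By Proposition \ref{gauss}, the first claim holds with $\epsilon/2$ in place of $\epsilon$ once $M$ is large.

The summands in $D(\theta)$ are independent, centered and bounded by $2$, with variance at most $\theta$. Talagrand's concentration inequality, in the form of \citet{KR05}, therefore gives
\begin{equation}\label{conc}
P\big(|D(\theta)-ED(\theta)|\ge t\big)\le2\exp\left(-\frac{c\,nt^2}{\theta+ED(\theta)+t}\right),\qquad t>0 .
\end{equation}
Take $t=(\epsilon/2)K(\theta)\sqrt{d/n}$. Since $d/n\le\theta$, the denominator is at most $C\theta$, and the bound is at most $2e^{-c\epsilon^2d}$. Enlarging $M$ gives the second claim.
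\end{proof}

\subsection{A Calibrated Estimator of the VC Dimension}\label{estimator}

Call $X$ elliptical if it is the image, under an invertible linear map, of a rotation invariant vector with no atom at the origin. This includes all nonsingular centered Gaussian laws. Let $R_n'$ be the empirical risk on a second, independent sample of size $n$. The statistic of \citet{VLL94} is
$$
\Delta_n=\sup_w|R_n(w)-R_n'(w)|,
$$
and we estimate the VC dimension by $\hat d_{VC}=n\Delta_n^2/(2\kappa^2)$.

\begin{theorem}\label{global}
Let $X$ be elliptical, and let $d\to\infty$ and $n/d\to\infty$. The law of $Y$ given $X$ is arbitrary and may vary with $n$.
\begin{enumerate}
\item With $\kappa$ as in \eqref{kappa} and independent random signs $\varepsilon_i$, the following limits hold in $L^1$:
$$
\sqrt{\frac nd}\,\sup_w|R(w)-R_n(w)|\to\kappa,\qquad
\sqrt{\frac nd}\,\Delta_n\to\sqrt2\,\kappa,
$$
$$
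\frac1{\sqrt{nd}}\sup_w\sum_{i=1}^n\varepsilon_i\sign\langle w,X_i\rangle\to2\kappa .
$$
\item $\hat d_{VC}/d\to1$ in probability.
\item Fix $c_0>0$ and let $\tilde d\in(0,2n]$ solve $c_0\sqrt{(\tilde d/n)\ln(2ne/\tilde d)}=\Delta_n$. Then $\tilde d/d\to0$ in probability.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} Part 2 needs only one design point and one run. Part 3 shows that no fixed leading constant can repair the logarithmic curve for this statistic.

\begin{proof}
An invertible linear map does not change the class of classifiers, so we may assume that $X$ is rotation invariant. Apply Theorem \ref{main} with $\theta=\pi$. The variables $\sqrt{n/d}\,D(\pi)$ are nonnegative and converge to $\kappa$ in probability, and their means also converge to $\kappa$. So they converge in $L^1$.

Taking all $s_i=1$, and then all $s_i=-1$, gives the two one-sided suprema of $R-R_n$, up to the term $(R-R_n)(v)$. That term is $O(n^{-1/2})$ in $L^1$, so the first limit follows. For the second limit, use $2n$ observations with opposite signs on the two halves. The two one-sided suprema of $R_n-R_n'$ are then of the form $2D(\pi)+O(n^{-1/2})$, and $2\kappa\sqrt{d/(2n)}=\sqrt2\,\kappa\sqrt{d/n}$. For the third limit, take $Y_i=\varepsilon_i$. The sum then equals $2n(R-R_n)(w)$.

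Part 2 is immediate. For part 3, $x\ln(2e/x)$ increases on $(0,2]$ and $\Delta_n\to0$. So $\tilde d$ exists with probability tending to one, and $\tilde d/n\to0$ in probability. Hence
$$
\frac{\tilde d}d=\frac{2\kappa^2+o_P(1)}{c_0^2\ln(2ne/\tilde d)}\to0 . \qedhere
$$
\end{proof}

\section{Proof of Efficiency}\label{efficiency}

We now turn to model selection, under the following assumptions.
\begin{description}
\item[(A1)] $X$ is a nonsingular centered Gaussian vector in $\mathbb R^p$.
\item[(A2)] $E(Y\mid X)=\eta(\langle v,X\rangle)$, where $\langle v,X\rangle$ has variance one. The function $\eta$ does not depend on $n$, satisfies $t\eta(t)>0$ for $t\ne0$, and has $\eta(t)/t\to b\in(0,\infty)$ as $t\to0$.
\item[(A3)] Model $d$ consists of the linear classifiers, without intercept, that use the first $d$ covariates. The list of models is $d_0\le d\le p$, where $d_0\to\infty$ and $p/n\to0$.
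\end{description}
The vector $v$ and the covariance of $X$ may vary with $n$. Logit and probit models satisfy (A2). Gram-Schmidt orthogonalization of the covariates leaves every model unchanged, so we assume that the covariance is the identity. Angles are measured in these coordinates.

The Bayes classifier is $v$. Let $\hat w_d$ be any minimizer of $R_n$ in model $d$, and write
$$
B_d=\min_{w\ {\rm in\ model}\ d}R(w)-R(v),\qquad
V_d=\frac{3}{4\sqrt{2\pi}}\;b^{-1/3}\left(\frac dn\right)^{2/3}.
$$

\begin{theorem}\label{risk}
Under (A1)--(A3), uniformly in $d_0\le d\le p$,
\begin{eqnarray}
R(\hat w_d)-R(v)&=&B_d+V_d+o_P(1)\,(B_d+V_d),\label{test}\\
R_n(\hat w_d)-R_n(v)&=&B_d-3V_d+o_P(1)\,(B_d+V_d).\label{train}
\end{eqnarray}
In the full model,
\begin{equation}\label{angle}
\angle(\hat w_p,v)=(1+o_P(1))\sqrt{\frac32}\left(\frac p{nb^2}\right)^{1/3}.
\end{equation}
\end{theorem}

\noindent{\bf Remark:} The ideal penalty is therefore $4V_d$, which is $4/3$ times the gain from fitting noise. In least squares regression the corresponding factor is $2$ \citep{BM07}. The exponent $2/3$ and the factor $4/3$ can be anticipated from the scaling in \citet{KP90}. The constants in $V_d$ and \eqref{angle} come from Theorem \ref{main}.

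\begin{proof}
In this proof $C$ and $c$ may depend on $\eta$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $\angle(w,v)=\psi$, then $R(w)-R(v)=\mathcal E(\psi)$, where
$$
\mathcal E(\psi)=\int|\eta(t)|\,\Phi(-|t|\cot\psi)\,\varphi(t)\,dt .
$$
This function is continuous and strictly increasing on $[0,\pi]$. Substitute $t=u\tan\psi$, and use $|\eta(t)|\le C|t|$ and $\int|u|\Phi(-|u|)\,du=1/2$. Dominated convergence gives
\begin{equation}\label{excess}
\mathcal E(\psi)\sim a\psi^2\quad(\psi\to0),\qquad a=\frac b{2\sqrt{2\pi}} .
\end{equation}
Hence $c\psi^2\le\mathcal E(\psi)\le C\psi^2$ on $[0,\pi]$.

Let $v_d$ be a unit vector in model $d$ closest to $v$. Write $\beta=\angle(v_d,v)\le\pi/2$ and $r=(d/n)^{1/3}$. Suppose that $w$ lies in model $d$, at angle $\theta$ from $v_d$ and at angle $\psi$ from $v$. Then
\begin{equation}\label{pyth}
\cos\psi=\cos\beta\cos\theta,\qquad\hbox{so that}\qquad\psi\ge\beta\quad\hbox{and}\quad\psi\ge\theta/2 .
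\end{equation}
In particular $B_d=\mathcal E(\beta)$, and $B_d+V_d$ is of order $\beta^2+r^2$.

Let $D_d(\theta)$ be the quantity of Sec.~\ref{deviation} for the first $d$ covariates, with center $v_d$ and all $s_i=1$, and let $D_d(0)=0$. Theorem \ref{main} allows any law of the labels, so it applies although model $d$ may be wrong. We claim that for each fixed $\epsilon\in(0,1)$, with probability tending to one, the following hold for all $d_0\le d\le p$:
\begin{description}
\item[(a)] $|D_d(xr)-k_0\sqrt x\,r^2|\le\epsilon r^2$ for all $0\le x\le1/\epsilon$;
\item[(b)] $D_d(\theta)\le Cr(\theta+r)$ for all $0\le\theta\le\pi$;
\item[(c)] $|(R-R_n)(v_d)-(R-R_n)(v)|\le\epsilon(\beta^2+r^2)$.
\end{description}
Since $d_0\to\infty$, it suffices to bound the failure probability for each $d$, once $n$ is large, by $C_\epsilon e^{-c_\epsilon d}$.

We have $r\to0$ uniformly in $d$, and $(d/n)\ln^4(en/d)=o(r)$. So Theorem \ref{main} applies to all angles that are at least a fixed multiple of $r$. Since $D_d$ is nondecreasing, (a) needs to be checked only on a finite grid of positive $x$. There it follows from Theorem \ref{main} and \eqref{k0}.

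For (b), consider the angles $\theta=r,2r,4r,\ldots$ below $\pi$, together with $\pi$. At each of them $ED_d(\theta)\le C\sqrt\theta\,r^{3/2}\le C\theta r$. By \eqref{conc} with $t=\theta r$, the probability that $D_d(\theta)$ exceeds its mean by $\theta r$ is at most $2e^{-cd\theta/r}$. Sum over these angles and use monotonicity.

For (c), the summands have variance at most $\beta$. Bernstein's inequality gives an exponent of at least $c_\epsilon n(\beta^2+r^2)^2/(\beta+r)\ge c_\epsilon' nr^3=c_\epsilon'd$. This proves the claim.

The claim remains true with $\epsilon$ replaced by a sequence that tends to zero slowly enough. So it suffices to prove \eqref{test} and \eqref{train}, with $o(1)$ in place of $o_P(1)$, along an arbitrary sequence of dimensions, samples and minimizers for which (a)--(c) hold. Passing to a subsequence, we may assume that $\beta/r$ either tends to infinity or is bounded.

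For $w$ in model $d$ we have the identity
\begin{equation}\label{basic}
R_n(v_d)-R_n(w)=\big\{(R-R_n)(w)-(R-R_n)(v_d)\big\}-\big\{\mathcal E(\psi)-\mathcal E(\beta)\big\}.
\end{equation}
Let $\hat\theta$ and $\hat\psi$ be the two angles of $\hat w_d$, and put
$$
I=\mathcal E(\hat\psi)-\mathcal E(\beta)\ge0,\qquad J=R_n(v_d)-R_n(\hat w_d)\ge0 .
$$
The left side of \eqref{test} is $B_d+I$. By (c), the left side of \eqref{train} is $B_d-J+o(\beta^2+r^2)$. By \eqref{basic}, (b) and \eqref{pyth},
$$
I+J\le D_d(\hat\theta)\le Cr(\hat\psi+r).
$$
This gives $c\hat\psi^2\le C\beta^2+Cr(\hat\psi+r)$, so $\hat\psi\le C(\beta+r)$ and $I+J\le Cr(\beta+r)$. If $\beta/r\to\infty$, then $I$, $J$ and $V_d$ are all $o(B_d)$, and both expansions follow.

Suppose now that $\beta/r$ is bounded. Then $\hat x=\hat\theta/r$ is bounded. By \eqref{excess} and \eqref{pyth}, a classifier with $\theta=xr$ has
$$
\mathcal E(\psi)-\mathcal E(\beta)=(ax^2+o(1))\,r^2,
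$$
uniformly for bounded $x$. The function $f(x)=k_0\sqrt x-ax^2$ has the unique maximizer
$$
x_*=\left(\frac{k_0}{4a}\right)^{2/3}=\sqrt{\frac32}\;b^{-2/3},
$$
and $f(x_*)=3ax_*^2$, while $ax_*^2r^2=V_d$. By \eqref{basic} and (a), $J\le(f(\hat x)+o(1))r^2$. On the other hand, compare $\hat w_d$ with a classifier that nearly attains $D_d(x_*r)$. This gives $J\ge(f(x_*)-o(1))r^2$. Hence $\hat x\to x_*$, so $I\sim V_d$ and $J\sim3V_d$. This proves \eqref{test} and \eqref{train}. In the full model $v_p=v$, and $\hat x\to x_*$ is \eqref{angle}.
\end{proof}

The penalty $4V_d$ involves the unknown slope $b$. It can be calibrated by fitting on one half of the data and evaluating on the other, the device that \citet{MC18} use to form their statistic. We take $n$ even.

\begin{description}
\item[Algorithm \#1:] {\bf Inputs:} the data and the nested models $d_0\le d\le p$.
\item[1] Split the data into two halves, with empirical risks $R^{(1)}$ and $R^{(2)}$.
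\item[2] Minimize each of them over the full model, obtaining $\hat w^{(1)}$ and $\hat w^{(2)}$.
\item[3] Compute $\hat\tau=R^{(2)}(\hat w^{(1)})-R^{(2)}(\hat w^{(2)})$.
\item[4] Using all the data, select $\hat d$ to minimize $R_n(\hat w_d)+\hat\tau\,\big(d/(2p)\big)^{2/3}$.
\end{description}

This rule is asymptotically efficient in the sense of \citet{Shibata81}.

\begin{theorem}\label{select}
Under (A1)--(A3), the model chosen by Algorithm \#1 satisfies
$$
\frac{R(\hat w_{\hat d})-R(v)}{\min_{d_0\le d\le p}\{R(\hat w_d)-R(v)\}}\to1\quad\hbox{in probability.}
$$
\end{theorem}

\begin{proof}
Let $\rho=(2p/n)^{1/3}$, and let $V$ be the value of $V_p$ for sample size $n/2$. It is a constant multiple of $\rho^2$. Since $B_p=0$, \eqref{train} gives $R^{(2)}(v)-R^{(2)}(\hat w^{(2)})=(3+o_P(1))V$.

Given the first half, $R^{(2)}(\hat w^{(1)})-R^{(2)}(v)$ has mean $(1+o_P(1))V$ by \eqref{test}. By \eqref{metric} and \eqref{angle}, its conditional variance is $O_P(\rho/n)=O_P(\rho^4/p)=o_P(V^2)$. Hence $\hat\tau=(4+o_P(1))V$, and the penalty in Step 4 is $(4+o_P(1))V_d$ uniformly in $d$.

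By Theorem \ref{risk}, the criterion in Step 4 therefore equals
$$
R_n(v)+(1+o_P(1))\big\{R(\hat w_d)-R(v)\big\},
$$
uniformly in $d$. Since $R_n(v)$ does not depend on $d$, the Theorem follows.
\end{proof}

\noindent{\bf Remark:} No penalty $c_0\sqrt{d/n}$ with fixed $c_0>0$ is efficient under (A1)--(A3), not even the one with $c_0=\kappa$. Take $p=\lfloor\sqrt n\rfloor$, $d_0=\lceil\ln n\rceil$ and $\sum_{j>d}v_j^2=1/d-1/p$. By \eqref{test}, the best excess risk on the list is of order $n^{-2/5}$. By \eqref{train}, the penalized criterion is $R_n(v)+(1+o_P(1))(B_d+c_0\sqrt{d/n})$. So it selects a dimension of order $n^{1/3}$, and the excess risk is of order $n^{-1/3}$.

\section{Conclusions}\label{concl}

Methods that estimate the VC dimension have relied on upper bounds being tight. For linear classifiers with elliptical inputs, Theorem \ref{main} replaces the bound by an asymptotic equality. The mean of the statistic of \citet{VLL94} is about $1.5425\sqrt{d/n}$, whatever the labels are, and inverting this formula gives a ratio-consistent estimator. The local form of the theorem shows how the dimension should then be used. Under (A1)--(A3) the ideal penalty is
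$$
\frac3{\sqrt{2\pi}}\;b^{-1/3}\left(\frac dn\right)^{2/3},
$$
and a single split of the data is enough to calibrate it.

The results have definite limits. They are not distribution-free, and we have not determined the best constant over all input laws or over all VC classes. They concern the zero-one loss and classifiers without intercept, not the discretized regression losses of \citet{MC18}. They are first order statements as $d\to\infty$ and $n/d\to\infty$, with no rate in $d$, so they do not recover the integer $d$ exactly. Finally, both procedures use exact minimizers of the training error, and we make no claim about the cost of computing them.

\end{document}
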